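# Stochastic Approximation in a Markovian Framework with an Unknown Stability Region: Convergence and Moment Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study stochastic approximation driven by a Markov chain whose state cannot be reset, and which may be unstable on an unknown part of a compact parameter set. Geometric drift and Lipschitz solutions of the Poisson equation are assumed only near one linearly stable root. Globally we require continuity and growth conditions, and an observable measure of the size of the state. We show that a restarted version of the usual recursion makes finitely many restarts and converges almost surely to a root. The restart points may come from a fixed dense set. A single point suffices if the local conditions hold along its ODE path to the root, with Lyapunov functions that need not be comparable. If the root is unique, the gain constant is large enough, and a strict upper bound on the mean size of the state at the root is known, then the error is $O(n^{-1/2})$ in every $L^q$. Without such a bound, no strongly consistent algorithm can guarantee any moment rate. A Poisson inequality replaces the Poisson equation where there is no stationary regime.**

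## I. Introduction

Recursive identification, adaptive control and the on-line tuning of queueing networks share a mathematical problem. A system is described by a Markov kernel $P_\theta$, and we look for a solution of

$$\int H(x,\theta)\,\mu_\theta(\mathrm dx)=0, \tag{1}$$

where $\mu_\theta$ is an invariant probability measure of $P_\theta$. The standard method applies the current estimate to the system and updates it from the response:

$$X_n\sim P_{\theta_{n-1}}(X_{n-1},\cdot),\qquad \theta_n=\theta_{n-1}+\frac an H(X_n,\theta_{n-1}). \tag{2}$$

Equation (1) makes sense only for stable parameters, and which parameters are stable depends on the unknown system. A few unlucky steps may take the estimate out of the stability region. The state of a physical system cannot then be set back.

Ljung [15] analyzed (2) for linear dynamics under a boundedness condition on the estimate and the state. Benveniste, Métivier and Priouret [4] based the Markovian theory on the Poisson equation and estimated the probability of convergence from within a domain of attraction. Gerencsér [11] obtained the rate of all error moments for a recursion confined by resetting to a given domain, on which uniform stability conditions hold. With the aim of carrying such bounds over to Markov chains, Carè, Csáji, B. Gerencsér, L. Gerencsér and Rásonyi [7] derived the Lipschitz continuity of Poisson solutions from the theory of Hairer and Mattingly [12]. Even their relaxed conditions require all kernels to be stable, with Lyapunov functions comparable to a single one.

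Other approaches also use global information. The varying truncations of [8], extended to Markovian noise in [1], restart the state together with the parameter. They need a known compact exhaustion of the stability region and a global Lyapunov function for the associated ODE. The results of [2], [3], [6] do not restart the state, but impose drift conditions on all kernels. Closest to our setting, Comte, Jonckheere, Sanders and Senen-Cerda [9] allow unstable parameters in a policy-gradient method without restarts. Their guarantee is local and leaves a failure probability that does not vanish with time, which produces a linear term in their regret bound.

Our objective is to obtain convergence with probability one, and the classical moment rates, from local stability alone. We assume a compact parameter set, weakly continuous kernels, a one-step growth bound, and an observable function $f$ measuring the size of the state. The conclusions of [7] are required only near a linearly stable root $\theta^*$, or along one ODE path leading to it if a single restart point is used. Other kernels may be null recurrent, transient, exponentially unstable or reducible. We prove the following.

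- A restarted version of (2) is eventually the plain recursion with a shifted index, and converges almost surely to a root (Theorem 1).
- Suppose that the root is unique, that $a$ satisfies the usual lower bound, and that a number exceeding $\mu_{\theta^*}(f)$ is known. Then $\mathbb E|\theta_n-\theta^*|^q=O(n^{-q/2})$ for all $q$ (Theorem 2).
- The last piece of information cannot be omitted, whatever strongly consistent algorithm is used (Theorem 3).

The design borrows restarts with smaller gains from [1], [8], dense search from Mårtensson [17], and dwell times from supervisory control [19]. The analysis has two main steps. We bound additive functionals while changing the Lyapunov function from one excursion to the next. We also prove a Poisson inequality that exposes false roots without any ergodicity. It gives a quantitative form of the occupation measure method [5], using duality of the kind found in [13].

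Section II describes the local conditions. Sections III and IV develop the two tools, and Section V contains the main results. Section VI shows what cannot be relaxed, including an example where projection into a known stability region fails.

## II. Local Stability Conditions for a Family of Markov Chains

Let $\mathbf X$ be a metric space and $\Theta\subset\mathbb R^k$ a compact set. Write $P_\theta^*\varphi(x)=\int\varphi(y)P_\theta(x,\mathrm dy)$. The process $(X_n,\theta_n)$ is adapted to a filtration $(\mathcal F_n)$ and starts from a fixed $X_0$. Given $\mathcal F_n$, the law of $X_{n+1}$ is $P_{\theta_n}(X_n,\cdot)$. Our algorithm observes only $H(X_{n+1},\theta_n)$ and $f(X_{n+1})$. The constant $C$ may change from line to line.

*Assumption 1 (Continuity):* The function $f:\mathbf X\to[1,\infty)$ is continuous and has compact sublevel sets. The map $(x,\theta)\mapsto P_\theta^*\varphi(x)$ is continuous for every bounded continuous $\varphi$. The function $H$ is continuous, and for some $L$,

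$$|H(x,\theta)|^2\le Lf(x),\qquad |H(x,\theta)-H(x,\theta')|\le Lf(x)|\theta-\theta'|.$$

*Definition 1:* For $1\le b<\infty$, let $\mathcal R_b$ be the set of $\theta\in\Theta$ such that $P_\theta$ has an invariant probability measure $\mu$ with $\mu(f)\le b$ and $\mu(H(\cdot,\theta))=0$. A *root* is an element of some $\mathcal R_b$.

Put $F_\theta=(H(\cdot,\theta),f)$. The next definition localizes the conclusions of [7].

*Definition 2:* A parameter is *regular* if it lies in an open ball $U\subset\Theta$ with the following property. For every $p\ge2$ there are a continuous $V\ge f^p$ and constants $\gamma\in(0,1)$ and $K$ such that

$$P_\psi^*V\le\gamma V+K\quad(\psi\in U), \tag{3}$$

$$P_\psi^*V\le KV\quad(\psi\in\Theta). \tag{4}$$

Moreover, for some Lipschitz function $\bar F=(h,\bar f)$ on $U$, the series $u_\psi=\sum_{n\ge0}(P_\psi^{*n}F_\psi-\bar F(\psi))$ converges pointwise, solves the Poisson equation $(I-P_\psi^*)u_\psi=F_\psi-\bar F(\psi)$, and satisfies

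$$|u_\psi|\le KV^{1/p},\qquad |u_\psi-u_{\psi'}|\le K|\psi-\psi'|V^{1/p}\quad(\psi,\psi'\in U). \tag{5}$$

*Remark 1:* The regular parameters form an open set. The functions $\bar F$ and $u_\psi$ do not depend on the choice of $U$ or $V$. By (3) and Assumption 1, a regular kernel has an invariant probability measure, and every such measure integrates $V$. Hence $\bar F(\psi)$ is the stationary mean of $F_\psi$. Condition (4) permits exponential instability.

Regularity can be checked from the stability of a single kernel. For a signed measure $\nu$, put $\|\nu\|_W=|\nu|(W)$.

*Proposition 1:* Under Assumption 1, an interior point $\theta$ of $\Theta$ is regular in each of the following cases.

(i) There is a continuous $V\ge1$ with $\sup f^p/V<\infty$ for all $p$, such that $P_\theta^*V\le\gamma V+K$ and

$$\|P_\theta^n(x,\cdot)-P_\theta^n(y,\cdot)\|_V\le C\alpha^n(V(x)+V(y)) \tag{6}$$

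for some $\gamma,\alpha<1$. In addition, for $W=1$ and $W=V$,

$$\|P_\psi(x,\cdot)-P_{\psi'}(x,\cdot)\|_W\le C|\psi-\psi'|W(x)\quad(\psi,\psi'\in\Theta). \tag{7}$$

(ii) The kernels are given by $X_{n+1}=A_\psi X_n+B_\psi e_{n+1}$, where the matrices are Lipschitz in $\psi$ and the $e_n$ are i.i.d. with all moments finite. The function $H$ is a polynomial in $x$ of degree at most $r$, $f=(1+|x|^2)^r$, and $A_\theta$ has spectral radius less than one.

*Proof:* Let $\mathcal B$ be a Banach space of functions containing the constants, and let $|||\cdot|||$ denote operator norms modulo constants. Suppose that $P_\psi^*$ and $F_\psi$ are Lipschitz in $\psi$ in the norms of $\mathcal B$, and that $|||P_\theta^{*n}|||\to0$. One fixed power of $P_\psi^*$ is then a contraction modulo constants, uniformly on a ball $U$ around $\theta$. Thus, for some $\alpha<1$,

$$|||P_\psi^{*n}|||\le C\alpha^n\quad(\psi\in U). \tag{8}$$

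Telescoping as in [7] gives $|||P_\psi^{*n}-P_{\psi'}^{*n}|||\le Cn\alpha^n|\psi-\psi'|$. Since $P_\psi^*-I$ annihilates constants, $d_n(\psi)=(P_\psi^*-I)P_\psi^{*n}F_\psi$ has norm and Lipschitz constant $O((n+1)\alpha^n)$. Therefore

$$\bar F(\psi)=F_\psi+\sum_{n\ge0}d_n(\psi),\qquad u_\psi=-\sum_{n\ge0}(n+1)d_n(\psi)$$

are bounded and Lipschitz in $\mathcal B$. The first is constant in $x$ by (8), and the second is the required solution.

In case (i), first use the norm $\sup|\varphi|/V$ to obtain $U$ and (8), that is, (6) uniformly on $U$. By Hölder's inequality, $\|\nu\|_{V^{1/p}}\le\|\nu\|_1^{1-1/p}\|\nu\|_V^{1/p}$. So (6) and (7) hold on the same ball with weight $V^{1/p}$ and new constants, and the argument above gives (5). Inequality (7) gives (4), and also (3) if $U$ is small. Finally, multiply $V$ by a constant so that $V\ge f^p$.

In case (ii), let $\mathcal B$ be the polynomials of degree at most $2r$. Modulo constants, $P_\theta^*$ is block triangular, with diagonal blocks induced by symmetric powers of $A_\theta$. Its spectral radius is therefore less than one. Choose a norm and shrink $U$ so that $\sup_U\|A_\psi\|<1$. A multiple of $(1+\|x\|)^{2rp}$ then serves as $V$. ■

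As an example, consider a queueing model on a subset of $\mathbb Z^d$ with bounded jumps, polynomial $f$, and $P_\psi(x,y)\le e^{L|\psi-\psi'|}P_{\psi'}(x,y)$. Suppose that, at an interior $\theta$, the chain is irreducible and aperiodic and the return time to some state has an exponential moment. Let $\sigma$ be the hitting time of that state, and put $V(x)=\mathbb E_xe^{s\sigma}$ for small $s>0$. This function grows at least exponentially and satisfies the drift inequality, so (6) holds by [18, Ch. 16]. Also $|P_\psi-P_{\psi'}|\le C|\psi-\psi'|P_\theta$ entrywise, which gives (7). Thus $\theta$ is regular.

*Assumption 2 (One Attracting Root):* There is a regular $\theta^*$ with $h(\theta^*)=0$. The function $h$ is differentiable at $\theta^*$, and the largest real part of the eigenvalues of $h'(\theta^*)$ is $-\lambda<0$.

Let $\mathcal D$ be the set of points from which the solution of $\dot\theta=h(\theta)$ stays regular and converges to $\theta^*$. It contains a neighborhood of $\theta^*$. We fix $\kappa\in(0,a\lambda)$, taking $\kappa>1/2$ if $a\lambda>1/2$, and set $\kappa_0=\min(\kappa,1/8)$.

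## III. Additive Functionals without a Common Lyapunov Function

Let Assumptions 1 and 2 hold, and fix $z\in\mathcal D$. Let $\Gamma_r$ be the closed $r$-neighborhood of the ODE path from $z$, with $r$ so small that all its points are regular. Then $\bar F$ is Lipschitz on $\Gamma_r$. We extend it from $\Gamma_r$ to a bounded Lipschitz function on $\mathbb R^k$.

*Lemma 1:* There are $\eta>0$, $N_0$ and $C$ with the following property. Let $n\ge N\ge N_0$, $|\vartheta_N-z|\le\eta$ and $Z_N=0$. Suppose that, for $N<m\le n$,

$$\vartheta_m=\vartheta_{m-1}+\frac am\big(h(\vartheta_{m-1})+Z_m-Z_{m-1}\big),\qquad |Z_m|\le m^{3/4}.$$

Then $\vartheta_n\in\Gamma_r$ and

$$|\vartheta_n-\theta^*|\le C\Big[\Big(\frac Nn\Big)^\kappa+\frac{|Z_n|}n+\sum_{N<m<n}\Big(\frac mn\Big)^\kappa\frac{|Z_m|}{m^2}\Big]. \tag{9}$$

*Proof:* The sequence $y_m=\vartheta_m-aZ_m/m$ satisfies

$$y_m=y_{m-1}+\frac am\big(h(y_{m-1})+\rho_{m-1}\big),\qquad |\rho_m|\le C\frac{|Z_m|}m\le CN^{-1/4}.$$

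By Assumption 2 there are an inner product norm, and a ball $B\subset\Gamma_{r/2}$ around $\theta^*$ in that norm, such that

$$\|y-\theta^*+\tfrac am h(y)\|\le(1-\kappa/m)\|y-\theta^*\|$$

for $y\in B$ and large $m$. The ODE solution from $z$ is interior to $B$ at some time $t_0$. Put $N'=\lceil e^{t_0/a}N\rceil$. For small $\eta$ and large $N_0$, Gronwall's inequality shows that $y_m\in\Gamma_{r/2}$ up to index $N'$, and that $y_{N'}\in B$. In this range (9) is immediate.

After $N'$ we have

$$\|y_m-\theta^*\|\le(1-\kappa/m)\|y_{m-1}-\theta^*\|+C|\rho_{m-1}|/m,$$

which keeps $y_m$ in $B$ if $N_0$ is large. Iterating this inequality gives (9). Finally, $|\vartheta_m-y_m|\le aN^{-1/4}\le r/2$. ■

By the *free recursion* $(Y_m,\vartheta_m)_{m\ge N}$ we mean (2), started at index $N$ and stopped if the parameter leaves $\Theta$.

*Lemma 2:* Let $q\ge8$, and let $V$ be attached to $z$ and $p=2q$ by Definition 2. There are $\eta>0$, $N_0$ and $C$ with the following property. If $N\ge N_0$, $Y_N=x$ and $|\vartheta_N-z|\le\eta$, then the free recursion admits a stopping time $\zeta>N$ such that

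$$\mathbb P(\zeta<\infty)\le CV(x)N^{1-q/4}. \tag{10}$$

For $N\le n<\zeta$ we have $\vartheta_n\in\Gamma_r$ and

$$|\vartheta_n-\theta^*|\le C(N/n)^{\kappa_0},\qquad \sum_{m=N+1}^nf(Y_m)\le n\bar f(\theta^*)+Cn(N/n)^{\kappa_0}. \tag{11}$$

If $a\lambda>1/2$, then also

$$\mathbb E\big[|\vartheta_n-\theta^*|^q;\,n<\zeta\big]\le CV(x)\big((N/n)^\kappa+n^{-1/2}\big)^q. \tag{12}$$

*Proof:* Cover $\Gamma_r$ by finitely many balls from Definition 2, including that of $z$, each with its Lyapunov function for $p=2q$. For small $\delta,\eta>0$, we can assign measurably to each $\theta\in\Gamma_r$ one of these pairs, $(U^\theta,V^\theta)$, so that $U^\theta$ contains the closed $\delta$-ball around $\theta$. We use the pair of $z$ when $|\theta-z|\le\eta$.

Let $\mathcal C=\{f\le R\}$. For large $R$ there is a common $\gamma<1$ such that $P_\psi^*V^\theta\le\gamma V^\theta$ outside $\mathcal C$ whenever $\psi\in U^\theta$. All the functions $V^\theta$ are bounded on $\mathcal C$, so we change from one to another only there.

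Call $N$, and each $s>N$ with $Y_s\in\mathcal C$, a renewal index. Let $\sigma(m)$ be the last renewal index strictly before $m$. Define

$$\Xi_n=\sum_{m=N+1}^n\big(F_{\vartheta_{m-1}}(Y_m)-\bar F(\vartheta_{m-1})\big).$$

Let $\zeta$ be the first $m>N$ at which

$$|\vartheta_m-\vartheta_{\sigma(m)}|>\delta\qquad\text{or}\qquad|\Xi_m|>m^{3/4}. \tag{13}$$

Apply Lemma 1, with $Z$ equal to the first $k$ coordinates of $\Xi$. For $n<\zeta$ it gives $\vartheta_n\in\Gamma_r$ and the first part of (11). The second part follows from the last coordinate of $\Xi$ and the Lipschitz continuity of $\bar f$.

Put $W_N=V(x)$. For $m>N$, put $W_m=V^{\vartheta_{\sigma(m)}}(Y_m)$ on $\{m\le\zeta\}$, and $W_m=0$ otherwise. The event $E_{s,m}=\{m\le\zeta,\ \sigma(m)=s\}$ is determined at index $m-1$. For $m>s$, the event $E_{s,m+1}$ implies $E_{s,m}$, $Y_m\notin\mathcal C$ and $\vartheta_m\in U^{\vartheta_s}$. Using (3) for the first step and the contraction outside $\mathcal C$ for later steps, we get

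$$\mathbb E[W_m;E_{s,m}]\le CV(x)\gamma^{m-s},\qquad \mathbb EW_m\le CV(x). \tag{14}$$

If the first alternative in (13) occurs at $\zeta$, with $\sigma(\zeta)=s$, then

$$\delta<\frac Cs\sum_{m>s}W_m^{1/p}\mathbf 1_{E_{s,m}}.$$

By (14) and the inequalities of Minkowski and Markov, this has probability at most $CV(x)s^{-p}$.

For the second alternative we use the decomposition of [4]. The function $v_\psi=P_\psi^*u_\psi=u_\psi-F_\psi+\bar F(\psi)$ also satisfies (5), with a larger constant. Let $D_m=u_{\vartheta_{m-1}}(Y_m)-v_{\vartheta_{m-1}}(Y_{m-1})$ on $\{m\le\zeta\}$, and $D_m=0$ otherwise. For $N\le l<n\le\zeta$,

$$\Xi_n-\Xi_l=\sum_{m=l+1}^nD_m+v_{\vartheta_l}(Y_l)-v_{\vartheta_{n-1}}(Y_n)+\sum_{m=l+1}^{n-1}(v_{\vartheta_m}-v_{\vartheta_{m-1}})(Y_m). \tag{15}$$

The $D_m$ are martingale differences, and $\mathbb E|D_m|^q\le CV(x)$ by (5) and (14). The two boundary terms are bounded by $CW_l^{1/p}$ and $CW_n^{1/p}$. In the last sum, both parameters lie in $U^{\vartheta_{\sigma(m)}}$, so the $m$th term is at most $CW_m^{1/q}/m$. Burkholder's inequality now yields

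$$\mathbb E\big[|\Xi_n|^q;\,n\le\zeta\big]\le CV(x)n^{q/2}. \tag{16}$$

Thus the second alternative occurs at $\zeta=n$ with probability at most $CV(x)n^{-q/4}$. Summing the two bounds proves (10). Inserting (16) into (9) and using Minkowski's inequality proves (12). ■

## IV. A Poisson Inequality for Possibly Unstable Kernels

Outside the regular set, neither the mean field nor a solution of the Poisson equation need exist. The following substitute uses only Assumption 1.

*Lemma 3:* Let $1\le b<\infty$ and $\theta\in\Theta\setminus\mathcal R_b$. There are $\xi\in\mathbb R^k$, $c>0$, a bounded continuous $u$, and a neighborhood $U$ of $\theta$ in $\Theta$, such that

$$(I-P_\psi^*)u(x)\le\langle\xi,H(x,\psi')\rangle+c\,(f(x)-b)-1 \tag{17}$$

for all $x\in\mathbf X$ and $\psi,\psi'\in U$. Consequently, $\mathcal R_b$ is closed.

*Proof:* Let $\mathcal G$ be the linear space of functions $\langle\xi,H(\cdot,\theta)\rangle+P_\theta^*u-u$ with $u$ bounded and continuous. The set $\mathcal M_t$ of probability measures with $\mu(f)\le t$ is weakly compact. For $g\in\mathcal G$, the map $\mu\mapsto\mu(g)$ is continuous on $\mathcal M_t$, because $g$ is continuous and $g^2\le Cf$.

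Since $\theta\notin\mathcal R_b$, these maps have no common zero in $\mathcal M_b$. By compactness, the same holds for finitely many functions $g_1,\dots,g_l$. The set

$$\{(\mu(g_1),\dots,\mu(g_l),t):\ t<\infty,\ \mu\in\mathcal M_t\}$$

is convex and closed, and it misses $(0,\dots,0,b)$. Strict separation and rescaling give $g\in\mathcal G$ and $c_0\in\mathbb R$ such that $\mu(g)+c_0(t-b)\ge3$ whenever $\mu\in\mathcal M_t$. Letting $t\to\infty$ shows that $c_0\ge0$. Taking $\mu=\delta_x$, $t=f(x)$ and $c=c_0+1/b$, we obtain

$$g+c(f-b)\ge2+f/b.$$

Now replace $\theta$ by nearby $\psi,\psi'$ in the expression for $g$. The term containing $H$ changes by at most $f/(2b)$. The kernel term changes by at most $1$ on the compact set $\{f\le4b\|u\|_\infty\}$, and by at most $2\|u\|_\infty\le f/(2b)$ elsewhere. This proves (17).

Integrating (17), with $\psi=\psi'$, against an invariant measure with $\mu(f)\le b$ shows that $U$ misses $\mathcal R_b$. ■

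## V. Almost Sure Convergence and the Rate of the Moments

The algorithm is specified by the gain constant $a>0$, restart points $z_j\in\Theta$, and nondecreasing budgets $b_j\in[1,\infty)$. It proceeds in stages $j=2,3,\dots$. Stage $j$ begins at time $T_j$, with $T_2=0$, and has two parts.

**Hold.** Set $\theta_n=z_j$ for $T_j\le n\le S_j:=j(T_j+1)$.

**Run.** Follow the free recursion from index $j$, with $\vartheta_j=z_j$ and $Y_m=X_{S_j+m-j}$. Accept $\vartheta_m$ as $\theta_{S_j+m-j}$ as long as both of the following tests are passed.

- (A) $\vartheta_m\in\Theta$ and $|\vartheta_m-\vartheta_{j^{2^l}}|\le2^{-l}j$, where $l\ge0$ is determined by $j^{2^l}<m\le j^{2^{l+1}}$.
- (B) $\sum_{i=j+1}^mf(Y_i)\le b_jm+j^2$.

Let $\tau_j$ be the first index at which a test fails. If it is finite, stage $j+1$ begins at $T_{j+1}=S_j+\tau_j-j$. Let $J$ be the index of the last stage.

The state is never reset, and the tests store only one earlier iterate and one running sum. Note that $T_{j+1}>S_j\ge j!$.

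*Assumption 3 (Design):* We have $\lim b_j>\bar f(\theta^*)$, where the limit may be infinite. There are $z\in\mathcal D$ and $d\ge1$ such that $z$ occurs among any $d$ consecutive restart points.

*Remark 2:* This assumption can be met without any knowledge of the system. Take $b_j=j$ and a dense sequence $(y_i)_{i\ge0}$ in $\Theta$, and put $z_j=y_i$ when $j/2^i$ is an odd integer. If a point of $\mathcal D$ is known, it can be used for every restart.

We first show that a run cannot survive for long away from the roots.

*Lemma 4:* Let Assumption 1 hold, and let $G\subset\Theta\setminus\mathcal R_b$ be compact. There is $C_0$ such that, for every stage with $b_j\le b$ and every $m\ge(j!)^{C_0}$,

$$\mathbb P(\tau_j>m,\ \vartheta_m\in G\mid\mathcal F_{S_j})\le C_0e^{-m/C_0}.$$

*Proof:* Summing the radii in (A), and using $j!\ge j^{j/2}$, gives

$$|\vartheta_m-\vartheta_i|\le\frac{8j\log j}{\log i}\le\frac{16\log j!}{\log i}\qquad(j\le i\le m<\tau_j). \tag{18}$$

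Put $m_0=\lceil\sqrt m\,\rceil$. On the event in question, all $\vartheta_i$ with $m_0\le i\le m$ are within $32/C_0$ of $\vartheta_m$. Cover $G$ by finitely many neighborhoods from Lemma 3. For large $C_0$, one of them contains all these iterates. Moreover,

$$a\sum_{i=m_0+1}^mH(Y_i,\vartheta_{i-1})=m_0(\vartheta_m-\vartheta_{m_0})+\sum_{i=m_0}^{m-1}(\vartheta_m-\vartheta_i)$$

has norm at most $32m/C_0$. By (B), $\sum_{i=m_0+1}^m(f(Y_i)-b)\le bm_0+j^2$.

Sum (17) over $m_0<i\le m$, with $x=Y_i$, $\psi=\vartheta_i$ and $\psi'=\vartheta_{i-1}$. For large $C_0$ we get

$$\sum_{i=m_0+1}^m\big(P_{\vartheta_i}^*u(Y_i)-u(Y_i)\big)\ge m/2.$$

Up to an error of $2\|u\|_\infty$, the left side is a sum of the bounded martingale differences $P_{\vartheta_{i-1}}^*u(Y_{i-1})-u(Y_i)$, stopped at $\tau_j$. Azuma's inequality and a union bound over the cover complete the proof. ■

*Theorem 1:* Let Assumptions 1, 2 and 3 hold. Then, for every $s>0$,

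$$\pi_j:=\mathbb P(J\ge j)=O\big((j!)^{-s}\big). \tag{19}$$

Almost surely $J$ is finite, $\theta_n$ converges to a point of $\mathcal R_{b_J}$, and

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(X_i)\le b_J.$$

In particular, if $\theta^*$ is the only root, then $\theta_n\to\theta^*$ almost surely.

*Proof:* Let $s\ge1$, and consider a large $j$ with $z_j=z$. Apply Lemma 2 with $N=j$ and $q=4(s+1)$. The run agrees with the free recursion until a test fails.

On $\{\zeta=\infty\}$ no test fails. Indeed, by (11) the distance in (A) is at most $C2^{-\kappa_0(2^l-1)}$, which is below $2^{-l}j$ for all $l$ once $j$ is large. For any $\epsilon>0$, the sum in (B) is at most $(\bar f(\theta^*)+\epsilon)m+C_\epsilon j$. So (B) also holds for large $j$. By (10), and by (3) applied during the hold,

$$\mathbb P(\tau_j<\infty\mid\mathcal F_{T_j})\le Cj^{-s}\big(1+\gamma^{(j-1)T_j}V(X_{T_j})\big)$$

on $\{J\ge j\}$.

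By (4), $K^{-n}V(X_n)$ is a nonnegative supermartingale, whichever parameters have been applied. For large $j$ we have $K\gamma^{j-1}\le1/2$, and $T_j\ge(j-1)!$. Optional stopping therefore gives

$$\pi_{j+1}\le Cj^{-s}(\pi_j+t_j),\qquad t_j=2^{-(j-1)!}.$$

The sequence $\pi_j+t_j$ is nonincreasing. It is multiplied by at most $(C+1)j^{-s}$ at every large $j$ with $z_j=z$. These indices have gaps at most $d$, so $\pi_j=O((j!)^{-s/(2d)})$. Since $s$ is arbitrary, (19) follows.

The last run passes both tests forever. It converges by (18), and (B) gives the bound on the averages. For each $j$ and $i$, apply Lemma 4 and the Borel–Cantelli lemma to the set of parameters at distance at least $1/i$ from $\mathcal R_{b_j}$. As $\mathcal R_{b_j}$ is closed, the limit belongs to $\mathcal R_{b_J}$. ■

We come to the main result. Its expectations include all the trajectories that enter the unstable region.

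*Theorem 2:* Let Assumptions 1, 2 and 3 hold. Suppose that $a\lambda>1/2$ and that $\mathcal R_{b_j}\subset\{\theta^*\}$ for every $j$.

(a) The sequence $\sqrt n(\theta_n-\theta^*)$ is tight.

(b) If the budget is constant, $b_j=b>\bar f(\theta^*)$, then the starting time $S_J$ of the last run has finite moments of all orders, and

$$\mathbb E|\theta_n-\theta^*|^q=O(n^{-q/2})\qquad\text{for every }q\ge1.$$

*Proof: Step 1, the error of a surviving run.* Fix $q\ge1$ and $s\ge q/2$, and consider a stage with $b_j=b$. Choose $\beta\in(0,1/8]$ with $(1-2\beta)\kappa\ge1/2$. Then choose $q'\ge\max(q,8)$ with $\beta(q'/4-1)\ge s$. Let $\eta$ be given by Lemma 2 for $z=\theta^*$ and exponent $q'$.

We work conditionally on $\mathcal F_{S_j}$, and take $m\ge(j!)^{C_1}$ with $C_1$ large. The constants may depend on $b,q,s$, but not on $j$ or $m$. Put $N_1=\lfloor m^\beta\rfloor$. Let $N$ be the first index in $(N_1,N_1^2]$ at which

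$$N<\tau_j,\qquad f(Y_N)\le b+1,\qquad|\vartheta_N-\theta^*|\le\eta.$$

On $\{\tau_j>m\}$, some index in this interval satisfies the first two conditions. Otherwise (B) would give $(b+1)(N_1^2-N_1)\le bN_1^2+j^2$, which is false for large $C_1$. By Lemma 4, the probability that $\tau_j>m$ and the third condition fails somewhere in the interval is at most $Ce^{-N_1/C}$. Hence

$$\mathbb P(\tau_j>m,\ N\text{ does not exist}\mid\mathcal F_{S_j})\le Cm^{-s}.$$

Apply Lemma 2 at the stopping time $N$. The value $V(Y_N)$ is bounded, since $f(Y_N)\le b+1$. Thus $\{\zeta<\infty\}$ has probability at most $Cm^{-s}$. Also $(N/m)^\kappa\le m^{-1/2}$. Since $\Theta$ is bounded, (12) gives

$$\mathbb E\big[|\vartheta_m-\theta^*|^q\mathbf 1_{\{\tau_j>m\}}\mid\mathcal F_{S_j}\big]\le Cm^{-q/2}. \tag{20}$$

Applying (20) on each of the countably many events $\{J=j,\ S_j=t\}$ proves (a).

*Step 2, late restarts.* From now on the budget is constant. We claim that no test fails if $\tau_j>m$, $N$ exists and $\zeta=\infty$.

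At an index $n>m$, test (A) refers to an index $i=j^{2^l}\ge\sqrt n\ge N^2$. By (11), $|\vartheta_n-\vartheta_i|\le Ci^{-\kappa_0/2}$. For large $C_1$ this is below the radius $j\log j/\log i$. By (B) at $N$ and by (11), the sum in (B) at $n$ is at most

$$bN+j^2+n\bar f(\theta^*)+Cn(N/n)^{\kappa_0}.$$

Since $N\le n^{1/4}$ and $b>\bar f(\theta^*)$, this is at most $bn+j^2$ for large $C_1$. The claim follows, and so

$$\mathbb P(m<\tau_j<\infty\mid\mathcal F_{S_j})\le Cm^{-s}\qquad(m\ge(j!)^{C_1}). \tag{21}$$

*Step 3, summation over the stages.* As $s$ is arbitrary, (21) bounds each moment of $\tau_j\mathbf 1_{\{J>j\}}$ by a power of $j!$. From $S_{j+1}\le(j+1)(S_j+\tau_j)$ we obtain

$$S_j\le j!\Big(1+\sum_{i<j}\tau_i\Big).$$

By the Cauchy–Schwarz inequality and (19), for every $t\ge1$,

$$\mathbb ES_J^t\le\sum_j\pi_j^{1/2}(j!)^{C(t)}<\infty.$$

Put $\epsilon=1/(2C_1)$. The probability of $\{S_J>n^\epsilon\}$ decays faster than every power of $n$. If $S_j\le n^\epsilon$ and $n\ge4$, the index $m=n-S_j+j$ is $\mathcal F_{S_j}$-measurable and satisfies $m\ge n/2\ge(j!)^{C_1}$. Hence (20) yields

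$$\mathbb E\big[|\theta_n-\theta^*|^q;\,S_J\le n^\epsilon\big]\le Cn^{-q/2}\sum_j\pi_j.$$

This proves (b). ■

If $f$ is a cost, such as a queue length, we can also bound the total price of adaptation. The first condition below holds for bounded jumps and polynomial $f$. The second holds when $\theta^*$ minimizes a twice differentiable $\bar f$.

*Corollary 1:* In the setting of Theorem 2(b), suppose that $f(X_n)\le Cn^r$ almost surely for all $n\ge1$, and that $|\bar f(\theta)-\bar f(\theta^*)|\le C|\theta-\theta^*|^2$ near $\theta^*$. Then

$$\mathbb E\sum_{i=1}^nf(X_i)=n\bar f(\theta^*)+O(\log n).$$

*Proof:* It suffices to show that the expected sum of $f(X_i)-\bar f(\theta^*)$ over any block $n<i\le n'\le2n$ is bounded. Events of probability $O(n^{-r-1})$ are negligible.

Use the preceding proof with $q=2$ and $s\ge r+1$. Let $B_j\in\mathcal F_n$ be the event that $S_j\le n^\epsilon$, that $\tau_j>m=n-S_j+j$, and that $N$ exists. We may restrict attention to the disjoint events $B_j\cap\{\zeta=\infty\}$, on which the run remains free.

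Condition on $\mathcal F_{S_j}$. The block sum is a sum of terms $\bar f(\vartheta_{i-1})-\bar f(\theta^*)$, plus an increment of the last coordinate of $\Xi$, with indices between $m$ and $3m$. The first part has bounded $L^1$ norm by (12). So do the non-martingale terms in (15), by (14). The martingale increment has mean zero on $B_j$ and $L^2$ norm $O(\sqrt n)$, so removing $\{\zeta<\infty\}$ changes its mean by $O(1)$. Summing over $j$ with weights $\pi_j$ completes the proof. ■

## VI. Limits to Further Relaxation

Theorem 2(b) uses a known bound on $\bar f(\theta^*)$. We show that this is a feature of the problem, by a diagonal construction in the spirit of the slow-rate theorems of [10, Ch. 7].

Let $\mathbf X=\{0,1,\dots\}\times\{-2,2\}$, $X_0=(0,2)$ and $\Theta=[-2,2]$. Put $H((x,y),\theta)=y-\theta$ and $f(x,y)=1+x$. Let $\mathcal S$ be the class of kernel families that satisfy Assumptions 1 and 2, have $\theta^*$ as their only root, and have $\lambda=1$ and $0\in\mathcal D$. By Theorem 1, a single algorithm converges almost surely for all of them.

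*Theorem 3:* Consider any rule, possibly randomized, that chooses $\theta_n$ from $X_0,\dots,X_n$ and satisfies $\theta_n\to\theta^*$ almost surely for every family in $\mathcal S$. For every positive sequence $r_n\to0$, there is a family in $\mathcal S$ for which

$$\limsup_{n\to\infty}\ r_n^{-1}\,\mathbb P(|\theta_n-\theta^*|\ge1)=\infty.$$

*Proof:* Let $\alpha(\theta)$ equal $1$ for $\theta\le-1/4$ and $0$ for $\theta\ge0$, and be linear in between. The first coordinate moves from $x$ to $x+1$ with probability $\alpha(\theta)p(x)$, and otherwise to $0$. We take $p(0)=1/2$. The second coordinate is drawn independently, with a Lipschitz mean $g(\theta)\in[-1,1]$. By Proposition 1(i) with $V=2^x$, an interior $\theta$ is regular whenever $\alpha(\theta)p(\cdot)$ has finite support.

We construct $p$ inductively, starting with $x_1=1$. Suppose that $p$ is defined and positive on $[0,x_i)$. Let $\Sigma_i$ be the family with $g\equiv-1$ in which $p$ is extended by zero. It belongs to $\mathcal S$ and has root $-1$. Hence there is $m_i$ such that, under $\Sigma_i$,

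$$\mathbb P(\theta_n\le-1/2\text{ for all }n\ge m_i)\ge1/2.$$

Choose $n_i>m_i+i$ with $r_{n_i}\le3^{-m_i}/i$. Set $p(x_i)=1/n_i$ and $p=1$ on $(x_i,x_{i+1})$, where $x_{i+1}$ is so large that

$$\sum_{x_i<x\le x_{i+1}}\ \prod_{x'<x}p(x')\ge1.$$

Let $\Sigma$ use the full sequence $p$. Let its $g$ equal $-1$ for $\theta\le-1/2$ and $1$ for $\theta\ge-1/4$, and be linear in between. For $\theta\le-1/4$ there is no invariant probability measure, since its first marginal would be proportional to the nonsummable products above. For $\theta>-1/4$ the stationary mean of $H$ is $1-\theta$. All points of $[0,1]$ are regular. Thus $\Sigma\in\mathcal S$, with $\theta^*=1$.

Under $\Sigma_i$ the first coordinate never exceeds $x_i$. Fix the randomization of the rule, and consider a path of length $n_i$ along which $\theta_n\le-1/2$ for $n\ge m_i$. Its probability under $\Sigma$ is at least $3^{-m_i}(1-1/n_i)^{n_i}\ge3^{-m_i}/4$ times its probability under $\Sigma_i$. Therefore, under $\Sigma$,

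$$\mathbb P(\theta_{n_i}\le-1/2)\ge3^{-m_i}/8\ge i\,r_{n_i}/8.\qquad■$$

One may also ask whether projection would suffice if the stability region were known. Switching between stable matrices can be unstable [14], and the next example shows that the recursive prediction error method [16] can produce such switching by itself.

Let $y_n=e_n+\frac45e_{n-2}$, where $e_1,e_2,\dots$ are independent standard Gaussian variables. We estimate the angle of the zeros of this moving average. Put $c(\theta)=\frac4{\sqrt5}\sin\theta$ and $\omega=\arctan2$, and let $\Pi$ be the projection onto $\Theta=[-\omega,\omega]$. With all signals zero for $n\le0$, define

$$\begin{aligned}
\varepsilon_n&=y_n-c(\theta_{n-1})\varepsilon_{n-1}-\tfrac45\varepsilon_{n-2},\\
g_n&=c'(\theta_{n-1})\varepsilon_{n-1}-c(\theta_{n-1})g_{n-1}-\tfrac45g_{n-2},\\
\theta_n&=\Pi(\theta_{n-1}+g_n\varepsilon_n/R_n).
\end{aligned}$$

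Here $R_n=n$ gives the gradient method, and $R_n=1+\sum_{i\le n}g_i^2$ gives the Gauss–Newton method. For every fixed $\theta\in\Theta$, the poles of the filters have modulus $2/\sqrt5<1$.

*Proposition 2:* For both methods and every $\theta_0\in\Theta$, with positive probability $\theta_n=(-1)^n\omega$ for all $n\ge2$, and $|\varepsilon_n|$ is of order $2^n$.

*Proof:* Put $\sigma_n=(-1)^n$, $w_1=0$, $w_2=4$, and

$$w_n=\tfrac85\sigma_nw_{n-1}-\tfrac45w_{n-2}. \tag{22}$$

By induction the two terms never have opposite signs. Hence $|w_n|\ge\frac85|w_{n-1}|$ and $|w_n|\asymp2^n$.

Let $y_1^0=1/c'(\theta_0)$, $y_2^0=4+c(\theta_0)y_1^0$, $y_3^0=\frac45y_1^0$, and $y_n^0=0$ for $n>3$. For a fixed large $C$, consider the event

$$\{|y_n-Ay_n^0|\le Cn\text{ for all }n\ge1\}.$$

It has positive probability for $A=0$. The same holds for every $A$, because changing $A$ amounts to a square-summable shift of the Gaussian sequence $(e_n)$. We work on this event with $A$ large, noting that $\theta_1=\theta_0$.

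Let $n\ge2$, and suppose that $\theta_i=\sigma_i\omega$ for $2\le i<n$. We have $c(\pm\omega)=\pm\frac85$ and $c'(\pm\omega)=\frac45$. Substitution shows that, up to index $n$, both $\varepsilon_i-Aw_i$ and $4g_i-\sigma_i\varepsilon_i$ are $O(1)$ for $i=2,3$, and satisfy (22) with forcing $O(i)$ for $i\ge4$. Both are therefore $O(2^i)$, uniformly in $A$. Uniformly in $n$, it follows that

$$\sigma_n\frac{g_n\varepsilon_n}{R_n}\ge\big(1-O(1/A)\big)\,4\Big(1-\frac{25}{64}\Big)>2\omega,$$

since $39/16>2\arctan2$. Hence $\theta_n=\sigma_n\omega$, and the induction continues. ■

*Remark 3:* The same problem, with $H=g_n\varepsilon_n$, falls under Proposition 1(ii). Its mean field is

$$h(\theta)=-\frac12\frac{\mathrm d}{\mathrm d\theta}\,\frac{9c(\theta)^2}{81/25-c(\theta)^2},$$

whose only root is $0$, with $\lambda=80/9$. Thus Theorems 1 and 2 apply to the restarted gradient method with $a=1$.

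## VII. Discussion

Under the continuity and growth conditions used here, the Poisson equation is needed only near the root and along one path to it. Elsewhere, inequality (17) is enough. The growth condition (4) enters only once, to show that a hold outlasts the effect of earlier instability.

The results are asymptotic. The constants come from compactness arguments, the holds grow factorially with the number of restarts, and dense search is expensive in high dimension. If there are several roots, the limit in Theorem 1 need not be $\theta^*$, or even regular. Explicit solutions of (17) for particular queueing networks or linear systems would be a natural first step toward finite-time bounds.

## References

[1] C. Andrieu, É. Moulines, and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM Journal on Control and Optimization*, 44(1):283–312, 2005.

[2] C. Andrieu, V. B. Tadić, and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. *The Annals of Applied Probability*, 25(1):1–45, 2015.

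[3] C. Andrieu and M. Vihola. Markovian stochastic approximation with expanding projections. *Bernoulli*, 20(2):545–585, 2014.

[4] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[5] V. S. Borkar. Stochastic approximation with 'controlled Markov' noise. *Systems & Control Letters*, 55(2):139–145, 2006.

[6] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. *The Annals of Applied Probability*, 35(2), 2025.

[7] A. Carè, B. Cs. Csáji, B. Gerencsér, L. Gerencsér, and M. Rásonyi. Parameter-dependent Poisson equations: Tools for stochastic approximation in a Markovian framework. In *IEEE Conference on Decision and Control*, 2019. See also arXiv:1906.09464.

[8] H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. *Scientia Sinica, Series A*, 29:914–926, 1986.

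[9] C. Comte, M. Jonckheere, J. Sanders, and A. Senen-Cerda. Score-aware policy-gradient and performance guarantees using local Lyapunov stability. *Journal of Machine Learning Research*, 26:1–74, 2025.

[10] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[11] L. Gerencsér. Rate of convergence of recursive estimators. *SIAM Journal on Control and Optimization*, 30(5):1200–1227, 1992.

[12] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Springer, 2011.

[13] O. Hernández-Lerma and J. B. Lasserre. *Markov Chains and Invariant Probabilities*. Birkhäuser, 2003.

[14] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[15] L. Ljung. Analysis of recursive stochastic algorithms. *IEEE Transactions on Automatic Control*, 22(4):551–575, 1977.

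[16] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[17] B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 6(2):87–91, 1985.

[18] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

[19] A. S. Morse. Supervisory control of families of linear set-point controllers, Part I: Exact matching. *IEEE Transactions on Automatic Control*, 41(10):1413–1431, 1996.
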